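# On Embedding Stretch and Near-Optimal Label Selection for p-Laplacian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner may label $k$ vertices of a graph and must predict the rest. The target has a bounded gradient in $\ell_p$, and the error is measured in $\ell_q$. Which vertices should be labelled? For $p=\infty$ the question includes $k$-center, $k$-median and $k$-means. For finite $p$ it includes Σ-optimal design, spectral sampling and graph label selection, and to our knowledge no constant-factor approximation has been published for general graphs. We give a deterministic polynomial-time algorithm for the whole range $1\le q\le p\le\infty$. It never exceeds the budget, and its approximation ratio is one absolute constant, independent of the graph, $k$, $p$ and $q$. Followed by $p$-Laplacian interpolation, it is within a constant factor of the best deterministic adaptive learner on every graph. For each finite $p$ we also rule out an approximation scheme. The starting point is Su and Wu's idea of bounding the error of an embedding by its distortion and the distance to the nearest label. A minimax argument turns their nearest-label map into one that works for all embeddings at once.

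## 1 Introduction

Semi-supervised learning on graphs assumes that the target varies little along edges. The usual measure of variation is the $\ell_p$ norm of the gradient. The choice $p=1$ gives minimum-cut methods, $p=2$ gives label propagation, and $p=\infty$ gives Lipschitz learning. Intermediate values matter when labels are scarce: on geometric graphs, interpolation from a fixed number of labels degenerates unless $p$ exceeds the dimension [10, 21]. This is also the regime in which the choice of labelled vertices matters most.

Su and Wu [22] approach this choice through metric embeddings. They view a graph neural network as an embedding of the vertices and send each test vertex to its nearest labelled vertex. The resulting risk bound is proportional to the distortion of the embedding times the covering radius of the labelled set. They conclude that the initial labels should solve a $k$-center problem.

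That argument needs a bound on the stretch of every edge. If only the $\ell_p$ norm of the stretches is bounded, an embedding can concentrate its stretch on whichever bottleneck separates many vertices from the labels. The bottleneck depends on the labelled set, so no single metric describes the problem. Even for $p=q=1$, a case studied since 2009 [14], the best published ratio under an exact budget is $\tilde O(\log^{1.5}n)$ [15].

This paper determines the approximability of the problem, up to the value of the constant, whenever $q\le p$. Its contributions are as follows.

1. We express the minimax error of a labelled set as its distance from the other vertices in the worst embedding of bounded $\ell_p$ stretch (Proposition 1).
2. We approximate the best labelled set within an absolute constant for all $1\le q\le p\le\infty$ (Theorem 1). Edge lengths and test weights are arbitrary, and queries may be restricted to a given candidate set. For each finite $p$, some constant loss is unavoidable unless P = NP (Theorem 2).
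3. We apply the result to Σ-optimal active learning. We also show that any rule producing nested labelled sets, such as the usual greedy rule or farthest-first traversal, can lose a factor polynomial in $n$ (Proposition 2).

## 2 Related Work

### 2.1 Covering and Generalization

Covering-radius bounds motivate $k$-center selection in [20] and, for graph neural networks, in [22]. Constant-factor algorithms for $k$-center [12] and $k$-median [7] are classical, and the case $p=\infty$ of our theorem is not new. On convex Euclidean domains, the quality of a sampling set for a Sobolev class of continuous functions is governed by a norm of its distance function [16]. On general graphs one must also account for bottlenecks.

### 2.2 Active Learning on Graphs

Guillory and Bilmes [14] introduced the objective with $p=q=1$. Cesa-Bianchi et al. [6] approximated it on trees. Cohen-Addad et al. [9] proved NP-hardness and matched the optimum using $O(k\log n)$ labels. John et al. [15] obtained the ratio $\tilde O(\log^{1.5}n)$ with $k$ labels through tree cut sparsifiers. A related reduction to trees had been used for source location [2].

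For $p=q=2$ the task is to maximize the smallest eigenvalue of a grounded Laplacian, for which [11, 23] give heuristics. The case $(p,q)=(2,1)$ is the Σ-optimality criterion of Ma et al. [18]. Their greedy guarantee concerns the *reduction* in risk and gives no multiplicative bound on the risk that remains. We know of no published approximation guarantee on general graphs for other finite $p$.

### 2.3 Techniques

Our outer scheme follows the filtering of Lin and Vitter [17] and the consolidate-then-close rounding of Charikar et al. [7]. Checking some inequalities only during rounding is the round-or-cut method [1, 5]. Lemma 1 is Maz'ya's truncation argument [19], and the radii in Lemma 3 are a discrete form of Maurey factorization. Lemma 10 is an $\ell_p$ analogue of the Lovász–Cherkassky multiflow theorem. The random-subset embedding in Lemma 7 is in the spirit of Bourgain [4]. The new steps are the relaxation over all embeddings and a rounding that controls congestion as well as distance (Lemmas 4–9).

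## 3 Framework

### 3.1 Preliminaries

Let $G=(V,E)$ be a connected graph on $n$ vertices, with rational edge lengths $\ell_e>0$ and rational test weights $\omega_u>0$. We are given a nonempty candidate set $V_c\subseteq V$ and a budget $k\ge1$. For $f:V\to\mathbb R$ put

$$\|f\|_q=\Big(\sum_{u}|\omega_uf(u)|^q\Big)^{1/q},\qquad \|\nabla f\|_p=\Big(\sum_{uv\in E}\Big|\frac{f(u)-f(v)}{\ell_{uv}}\Big|^p\Big)^{1/p},$$

with maxima for infinite exponents. A learner queries an unknown $f$ with $\|\nabla f\|_p\le1$ at no more than $k$ candidates, and outputs $\hat f$. Its error is the worst case of $\|f-\hat f\|_q$. The *$p$-Laplacian interpolant* is any $\hat f$ that agrees with the observed labels and minimizes $\|\nabla\hat f\|_p$.

### 3.2 Stretch and Structural Distance

An embedding of $V$ into a metric space induces a pseudometric $d$ on $V$. Write $d(u,L)=\min_{o\in L}d(u,o)$.

**Definition 1 (stretch).** The *$p$-stretch* of $d$ is the $\ell_p$ norm of $(d(u,v)/\ell_{uv})_{uv\in E}$. Let $\mathcal D$ be the set of pseudometrics of $p$-stretch at most 1.

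**Definition 2 (robust structural distance).** For nonempty $L\subseteq V$, let

$$\rho(L)=\max_{d\in\mathcal D}\|d(\cdot,L)\|_q,\qquad \mathrm{OPT}=\min\{\rho(L):L\subseteq V_c,\ 1\le|L|\le k\}.$$

**Proposition 1.** *We have*

$$\rho(L)=\max\{\|f\|_q: f|_L=0,\ \|\nabla f\|_p\le1\}.\tag{1}$$

*The $p$-Laplacian interpolant from $L$ has error at most $2\rho(L)$. Every deterministic learner, adaptive or not, has error at least $\mathrm{OPT}$.*

*Proof.* If $d\in\mathcal D$, then $d(\cdot,L)$ is feasible in (1). If $f$ is feasible, then $d(u,v)=|f(u)-f(v)|$ lies in $\mathcal D$ and $d(\cdot,L)=|f|$. This proves (1).

The rest is the standard optimal-recovery argument [3]. The function $f-\hat f$ vanishes on $L$ and has gradient norm at most 2. For the lower bound, answer every query with 0, let $L$ be the queried set, and let $f$ attain (1). Both $f$ and $-f$ are consistent with the answers, so the error on one of them is at least $\rho(L)$. ∎

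With unit test weights, (1) gives the following objectives. Here $\Delta_L$ is the Laplacian with conductances $\ell_e^{-2}$, with the rows and columns of $L$ deleted.

| $(p,q)$ | $\rho(L)$ | Problem |
|---|---|---|
| $(\infty,\infty)$ | covering radius | $k$-center, as in [22] |
| $(\infty,1)$, $(\infty,2)$ | norm of the distance to $L$ | $k$-median, $k$-means |
| $(2,1)$ | $(\mathbf 1^\top\Delta_L^{-1}\mathbf 1)^{1/2}$ | Σ-optimality |
| $(2,2)$ | $\lambda_{\min}(\Delta_L)^{-1/2}$ | spectral sampling |
| $(1,1)$ | largest size-to-cut ratio of an unlabelled set | graph label selection |

## 4 Main Results

This section states the two theorems and describes the algorithm. The proofs are in the appendices.

### 4.1 Near-Optimal Selection under an Exact Budget

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Given $G,\ell,\omega,V_c,k$ and exponents $1\le q\le p\le\infty$, each rational or infinite, it returns $L\subseteq V_c$ with*

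$$|L|\le k\qquad\text{and}\qquad\rho(L)\le C\cdot\mathrm{OPT}.$$

By Proposition 1, querying this set in one batch and interpolating is within a factor $2C$ of every deterministic adaptive learner with the same budget. The comparison holds on each individual graph, and the competing learner may use unlimited computation.

### 4.2 A Constant Loss Is Necessary

**Theorem 2.** *There is an absolute constant $c>1$ such that, for all fixed $1\le q\le p<\infty$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor smaller than $c^{1/p}$. This holds with unit test weights and $V_c=V$.*

Theorem 2 is a short reduction from vertex cover. It shows that the guarantee of Theorem 1 can be improved only in the value of its constant.

### 4.3 Connection with k-Median Rounding

In a fixed embedding, each vertex can be charged to its nearest label, as in [22]. The minimax theorem replaces these embedding-dependent maps by one fractional assignment that is cheap in every embedding. This gives a linear relaxation, which extends the usual one for $k$-median.

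For finite $p$, a label can serve only as much test weight as the edges around it can carry. We therefore separate two kinds of fractional label. Those in nearly isolated clusters are consolidated into *anchors*, each surrounded by almost a full unit of budget. The others are well connected to one another. For these we show that, at a constant loss, one greedily chosen label replaces four units of budget. The total may still exceed $k$ slightly, and we remove the excess by closing cheap anchors.

## 5 A Case Study on Σ-Optimality

In a Gaussian random field on $G$, the posterior variance of $\sum_u\omega_uf(u)$ after observing $L$ is $\omega^\top\Delta_L^{-1}\omega$, where $\omega$ is restricted to $V\setminus L$. By (1), this equals $\rho(L)^2$ for $(p,q)=(2,1)$. If $\omega$ is the vector of weighted degrees, it is proportional to the mean time for a stationary random walk to hit $L$.

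**Corollary 1.** *On any connected weighted graph, the Σ-optimality risk and the mean hitting time can each be minimized over sets of $k$ vertices within an absolute constant factor in polynomial time.*

The usual methods add labels one at a time without looking at the budget. No such method can achieve this guarantee.

**Proposition 2.** *Let $q\le p<\infty$, and let $G$ be the star with $N$ leaves, unit lengths and weights, and $V_c=V$. For every ordering of $V$ there is a budget $k$ for which the first $k$ vertices satisfy $\rho\ge N^{1/p}\,\mathrm{OPT}$.*

*Proof.* For $k=1$, the centre has $\rho=N^{1/q-1/p}$. A leaf has $\rho\ge N^{1/q}$, as the indicator of the other vertices shows. For $k=N$, the set of all leaves has $\rho=N^{-1/p}$, while any $N$-set containing the centre has $\rho=1$. The ordering therefore fails at $k=1$ if it starts with a leaf, and at $k=N$ otherwise. ∎

In particular, the greedy rule can leave a Σ-optimality risk $n-1$ times the optimum.

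## 6 Conclusion and Discussion

Treating a smooth target as an embedding of bounded stretch places metric clustering, cut-based label selection and Laplacian design in one family. One relaxation and one rounding give a constant-factor approximation throughout the range $q\le p$.

### 6.1 Limitations and Future Work

The constant is very large: Appendix A alone contributes $2^{70}$, and we have not optimized it. The algorithm also uses the ellipsoid method, so it establishes approximability and is not a practical procedure. We do not treat $q>p$, noisy labels, or comparison with randomized learners.

## A Proof of Theorem 1

**Outline of the proof.**

1. We write a relaxation that is feasible whenever $\mathrm{OPT}\le1/4$ (A.2).
2. From an approximately feasible point we select anchors (A.3) and complete them greedily (A.4).
3. We close some anchors to obtain at most $k$ labels with $\rho\le2^{70}$ (A.5).

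Appendix C implements these steps in polynomial time and removes the assumption on $\mathrm{OPT}$.

### A.1 Normalization and Capacities

Moving $1/p$ or $1/q$ by $O(1/\log n)$ changes the norms by a constant factor. We may therefore assume that $1\le q\le p=O(\log n)$, and that $P:=2^p\ge2$ and $2^q$ are rationals with $O(\log n)$ bits. At another constant loss, all $\ell_e$ and $\omega_u$ are powers of two. Then $w_e=\ell_e^{-p}$ and $\mu_u=\omega_u^q$ are rational. For a vector $\beta$ on $V$ we write $\beta(S)=\sum_{u\in S}\beta_u$.

To compute exactly, we use a piecewise-linear version of $x^p$. Choose a polynomially bounded integer $i_0\ge0$ with $P^{-i_0}\sum_ew_e\le n^{-p}\min_ew_e$. Let $\psi$ interpolate $x^p$ linearly between the nodes $0$ and $2^i$, $i\ge-i_0$. Then $\psi$ is convex and superadditive, and

$$x^p\le\psi(x)\le Px^p+P^{-i_0},\qquad\psi(2x)\le P\psi(x).$$

For a pseudometric $d$ put

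$$\mathcal E(d)=\sum_{uv\in E}w_{uv}d(u,v)^p,\qquad J(d)=\sum_{uv\in E}w_{uv}\psi(d(u,v)).$$

For a function $f$, use $d(u,v)=|f(u)-f(v)|$. Thus $\mathcal E(f)=\|\nabla f\|_p^p\le J(f)$. The functional $J$ is convex and does not increase under truncation. It satisfies $J(2f)\le PJ(f)$ and

$$J(f\wedge g)+J(f\vee g)\le J(f)+J(g),\tag{2}$$

where $\wedge,\vee$ denote pointwise minimum and maximum. To see (2), note that on each edge the two new signed increments lie between the old ones and have the same sum. The same properties hold for $\mathcal E$.

For disjoint $S,L\subseteq V$, define

$$\operatorname{cap}(S,L)=\min\{J(h):\ h:V\to[0,1],\ h|_S=1,\ h|_L=0\}.$$

This is the value of a polynomial-size linear program. It is monotone in both sets and vanishes if either is empty. By (2),

$$\operatorname{cap}(S\cup S',L\cap L')+\operatorname{cap}(S\cap S',L\cup L')\le\operatorname{cap}(S,L)+\operatorname{cap}(S',L').\tag{3}$$

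If $S$ and $L$ are nonempty, every admissible $h$ changes by at least $1/n$ on some edge. The choice of $i_0$ then gives $J(h)\le(P+1)\mathcal E(h)$. Hence, in all cases,

$$\operatorname{cap}(S,L)\le P^2\mathcal E(h)\quad\text{for every admissible }h.\tag{4}$$

We say that $L$ *carries* a vector $\beta\ge0$ *at cost* $K$ if $\beta(S)\le K\operatorname{cap}(S,L)$ for all $S\subseteq V\setminus L$.

**Lemma 1.** *If $L$ carries $\beta$ at cost $K$ and $f|_L=0$, then $\sum_u\beta_u|f(u)|^p\le P^4K\,\mathcal E(f)$.*

*Proof.* For $i\in\mathbb Z$ let $h_i=1\wedge(2^{1-i}|f|-1)_+$. By (4), $\beta(\{|f|\ge2^i\})\le KP^2\mathcal E(h_i)$. So the sum is at most $\sum_iP^{i+1}KP^2\mathcal E(h_i)$. On each edge, the absolute increments of the functions $2^{i-1}h_i$ add up to that of $|f|$. Hence $\sum_iP^{i-1}\mathcal E(h_i)\le\mathcal E(f)$. ∎

**Lemma 2.** *Let $d$ be a pseudometric. Suppose a family of vertices $t$ has radii $r_t\ge0$ with $r_t+r_s\le d(t,s)$ for $t\ne s$. Then the functions $f_t=(r_t-d(t,\cdot))_+$ have disjoint supports, $\sum_tJ(f_t)\le J(d)$, and $\sum_t\mathcal E(f_t)\le\mathcal E(d)$.*

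*Proof.* Disjointness follows from the triangle inequality. If $f_t(u)>0$ and $f_s(v)>0$ with $t\ne s$, the same inequality gives $f_t(u)+f_s(v)\le d(u,v)$. So on every edge $uv$, the absolute increments of all the $f_t$ sum to at most $d(u,v)$. Now use superadditivity. ∎

### A.2 The Relaxation

For a nonnegative matrix $m$ indexed by pairs of vertices, let

$$\|m\|=\max_{d\in\mathcal D}\sum_{u,v}m_{uv}d(u,v)^p.$$

The set $\{d^p:d\in\mathcal D\}$ is compact, and it is convex by Minkowski's inequality. By homogeneity, $\sum m_{uv}|f(u)-f(v)|^p\le\|m\|\,\mathcal E(f)$ for every $f$. Since $q\le p$, we also have

$$a^q\le r^q+r^{q-p}a^p\qquad(a\ge0,\ r>0).\tag{5}$$

Let $\mathcal R$ consist of the powers of two from $r_{\min}$ to $r_{\max}$, where $\mu(V)r_{\min}^q\le1/4$ and $r_{\max}\ge\sum_e\ell_e$. Polynomially many radii suffice.

The variables are $y_o\ge0$ and $x_{uor}\ge0$, for $u,o\in V$ and $r\in\mathcal R$, with $y_o=0$ outside $V_c$. They indicate that $o$ is labelled, and that $u$ is assigned to $o$ with radius $r$. Abbreviate

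$$c_u=\mu_u\sum_{o,r}x_{uor}r^q,\qquad m_{uo}=\mu_u\sum_rx_{uor}r^{q-p},$$

and let $m^o$ be $m$ with all columns except $o$ set to zero. For $I\subseteq W\subseteq V$ put

$$\gamma(I,W)=\max_{r\in\mathcal R\cup\{0\}}\big[\mu(I)r^q-\operatorname{cap}(I,V\setminus W)r^p\big]\ge0.$$

The constraints are:

- **(R1)** $y(V)\le k$, $\ \sum_{o,r}x_{uor}=1$ for all $u$, and $\sum_rx_{uor}\le y_o$ for all $u,o$.
- **(R2)** $c(V)\le1$.
- **(R3)** $\|m\|\le1$, and $\|m^o\|\le y_o$ for all $o$.
- **(R4)** $c(I)\ge(1-y(W))\,\gamma(I,W)$ for all $I\subseteq W$.

**Lemma 3.** *If $\mathrm{OPT}\le1/4$, then (R1)–(R4) are feasible.*

*Proof.* Let $O$ be optimal, let $y$ be its indicator, and consider the assignments $x$ satisfying (R1).

Fix $d\in\mathcal D$ and put $f=d(\cdot,O)$, so that $\sum\mu_uf(u)^q\le4^{-q}$. Assign each $u$ to its nearest vertex of $O$, with the least radius $r\in\mathcal R$ that is at least $f(u)$. Then $c(V)\le2^{-q}+1/4\le3/4$, and $\sum m_{uo}d(u,o)^p\le\sum\mu_uf(u)^q\le1/4$.

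The sum of these two quantities is affine in $x$ and affine in $d^p$. By the minimax theorem, a single $x$ satisfies $c(V)+\|m\|\le1$. This gives (R2) and (R3).

If $W$ meets $O$, then (R4) is trivial. Otherwise, applying $\|m\|\le1$ to the function attaining $\operatorname{cap}(I,V\setminus W)$ gives $\sum_{u\in I}\sum_om_{uo}\le\operatorname{cap}(I,V\setminus W)$. Multiply (5) by $\mu_ux_{uor}$ and sum over $u\in I$ and all $o,r$. This yields $\mu(I)a^q\le c(I)+\operatorname{cap}(I,V\setminus W)a^p$ for all $a\ge0$, which implies (R4). ∎

From now on, $(x,y)$ is any point satisfying (R1), (R2) and the weaker bounds

$$\|m\|\le8,\qquad\|m^o\|\le8y_o.\tag{R3$'$}$$

Constraint (R4) will be used only in A.5, for at most $n$ explicit pairs. We fix the constants

$$\varepsilon=2^{-6},\quad M=2^9P^2,\quad C_1=2^8P^3M^2,\quad K_1=P^3C_1,\quad C_2=4PK_1=2^{28}P^{11}.$$

**Filtering.** Let $R_u\in\mathcal R$ be the least radius with $\sum_o\sum_{r\le R_u}x_{uor}\ge1-\varepsilon$. Then $\varepsilon\mu_uR_u^q\le c_u$, so

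$$\sum_u\mu_uR_u^q\le64.\tag{6}$$

Put $\bar x_{uo}=\sum_{r\le R_u}x_{uor}\le y_o$ and $\nu_u=\mu_uR_u^{q-p}/8$. Since $\nu_u\bar x_{uo}\le m_{uo}/8$, for every $f$ we have

$$\sum_{u,o}\nu_u\bar x_{uo}|f(u)-f(o)|^p\le\mathcal E(f),\qquad\sum_u\nu_u\bar x_{uo}|f(u)-f(o)|^p\le y_o\,\mathcal E(f)\quad\text{for each }o.\tag{7}$$

The *load* of $o$ is $\alpha_o=\sum_u\nu_u\bar x_{uo}$. A *site* is a vertex of positive load, and its *size* is $A_o=\alpha_o/y_o$. Every site is a candidate, and we will label only sites. For $A>0$ define the truncated load

$$\alpha^A(B)=\sum_{s\in B}\min\{\alpha_s,Ay_s\}.$$

**Lemma 4.** *If $o$ is a site and $h:V\to[0,1]$ has $h(o)=1$, then*

$$(1-\varepsilon)A_o\le\alpha^{A_o}(\operatorname{supp}h)+PJ(h).$$

*Proof.* Let $\tau_{us}=\nu_u\bar x_{uo}\bar x_{us}/y_o$. Its total mass is at least $(1-\varepsilon)A_o$. Also $\sum_u\tau_{us}\le\min\{\alpha_s,A_oy_s\}$, which bounds the mass with $s\in\operatorname{supp}h$ by the first term. If $h(s)=0$, then

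$$1\le\tfrac P2\big(|h(o)-h(u)|^p+|h(u)-h(s)|^p\big).$$

By the two inequalities in (7), the mass with $h(s)=0$ is at most $P\mathcal E(h)\le PJ(h)$. ∎

### A.3 Anchors

Start with $T=\emptyset$ and scan the sites in nonincreasing order of size. Add $t$ to $T$ if some $h_t:V\to[0,1]$, with $h_t(t)=1$ and $h_t=0$ on the current $T$, satisfies

$$\alpha^{A_t}(\operatorname{supp}h_t)+C_1J(h_t)\le MA_t.\tag{8}$$

The members of the final $T$ are the *anchors*. For every site $o$ and every $h:V\to[0,1]$ with $h(o)=1$ and $h|_T=0$, we then have

$$\alpha^{A_o}(\operatorname{supp}h)+C_1J(h)>MA_o.\tag{9}$$

For $t\in T$ let $\kappa_t=\operatorname{cap}(\{t\},T\setminus\{t\})$. Among the functions attaining it, let $\xi_t$ minimize $\sum_u\xi_t(u)$.

For $s\ne t$, the functions $\xi_t\wedge(1-\xi_s)$ and $\xi_s\wedge(1-\xi_t)$ are admissible for $t$ and $s$ respectively. Applying (2) to $\xi_t$ and $1-\xi_s$ shows that both are optimal. The choice of $\xi_t$ then forces $\xi_t+\xi_s\le1$. Define

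$$U_t=\{\xi_t>1/2\}\ \supseteq\ W_t=\{\xi_t>3/4\}\ \supseteq\ I_t=\{\xi_t>7/8\},\qquad z_t=(1-y(W_t))_+.$$

The sets $U_t$ are pairwise disjoint.

**Lemma 5.** *Every anchor satisfies $\kappa_t\le\varepsilon P^{-3}A_t$ and $z_t\le2\varepsilon$.*

*Proof.* We prove the first bound by induction, in reverse order of selection. Let $T_t=\{s\in T\setminus\{t\}:h_t(s)>1/2\}$. Each $s\in T_t$ was selected after $t$. So $A_s\le A_t$, $h_s(t)=0$, and the bound holds for $s$.

For $s\in T_t$ put $g_s=(2\xi_s-1)_+\wedge2h_t$. Then $g_s(s)=1$, and the supports of the $g_s$ are disjoint subsets of $\operatorname{supp}h_t$. An edge meets at most two of these supports. On it, the increment of $g_s$ is at most the larger of the increments of $2\xi_s$ and $2h_t$. Hence

$$\sum_{s\in T_t}J(g_s)\le P\sum_{s\in T_t}\kappa_s+2PJ(h_t).$$

Sum Lemma 4 over $s\in T_t$, and use (8) and the induction hypothesis:

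$$(1-\varepsilon)\sum_{s}A_s\le\alpha^{A_t}(\operatorname{supp}h_t)+2P^2J(h_t)+\varepsilon\sum_sA_s\le MA_t+\varepsilon\sum_sA_s.$$

Thus $\sum_{s\in T_t}A_s\le2MA_t$. The function $(2h_t-1)_+\wedge\min_{s\in T_t}(1-h_s)$ is admissible for $\kappa_t$. By (2) and (8),

$$\kappa_t\le PJ(h_t)+\sum_{s\in T_t}J(h_s)\le\frac{PM+2M^2}{C_1}A_t\le\varepsilon P^{-3}A_t.$$

Finally, Lemma 4 with $h=(4\xi_t-3)_+$ gives $(1-\varepsilon)A_t\le A_t\,y(W_t)+P^3\kappa_t$. So $z_t\le2\varepsilon$. ∎

Call an anchor *tight* if $y(U_t)\le2$. Let $V_0$ be the union of the sets $W_t$ over tight anchors, and let $X=V\setminus V_0$.

**Lemma 6.** *The set $T$ carries $\alpha|_{V_0}$ at cost $K_1$.*

*Proof.* By monotonicity, it suffices to consider a set $S\subseteq V_0\setminus T$ of sites. For each tight $t$ such that $W_t$ meets $S$, let $o_t$ be a site of largest size in $S\cap W_t$. Then $\alpha(S)\le2\sum_tA_{o_t}$.

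Let $f$ attain $\operatorname{cap}(S,T)$ and put $g=(1-f)\vee\frac12$. Define $v_t=(\xi_t-g)_+$. This function is supported in $U_t$, vanishes on $T$, and satisfies $v_t(o_t)>1/4$.

If $g':V\to[0,1]$ has $g'(t)=1$, then $g'\wedge\xi_t$ is admissible for $\kappa_t$. So (2) gives $J(g'\vee\xi_t)\le J(g')$. Applying this successively for the members of any $T'\subseteq T$ yields

$$J\Big(g+\sum_{t\in T'}v_t\Big)=J\Big(g\vee\max_{t\in T'}\xi_t\Big)\le J(g).$$

Convexity and the doubling bound now give $J(\sum_{t\in T'}v_t)\le PJ(g)$.

Choose $T'$ uniformly at random. An edge meets at most two of the supports, and each of those is the only one chosen with probability at least $1/4$. Therefore

$$\sum_tJ(v_t)\le4PJ(g)\le4P\operatorname{cap}(S,T).$$

Apply (9) to $o_t$ and $h=1\wedge4v_t$. Since $y(U_t)\le2$, we obtain $8A_{o_t}\le(M-2)A_{o_t}\le C_1P^2J(v_t)$. Summing over $t$ gives $\alpha(S)\le C_1P^3\operatorname{cap}(S,T)$. ∎

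### A.4 Greedy Completion

Let $\beta=\alpha|_X$. For disjoint $S,L$ put

$$\Lambda(S,L)=\beta(S)-C_2\operatorname{cap}(S,L),\qquad D(L)=\max_{S\subseteq V\setminus L}\Lambda(S,L)\ge0.$$

By (3), the maximizers are closed under intersection. Let $S(L)$ be the smallest one. It consists of sites in $X$, and it is empty exactly when $L$ carries $\beta$ at cost $C_2$.

If $L\subseteq L'$, then $D(L')\le D(L)$. Moreover, (3) shows that $S(L)\cap S(L')$ is a maximizer for $L'$, so $S(L')\subseteq S(L)$. Both terms of the potential

$$\Pi(L)=\beta(S(L))+D(L)\le2\beta(S(L))$$

are therefore nonincreasing in $L$.

Start with $L=T$. While $S(L)\ne\emptyset$, add the vertex of $S(L)$ that decreases $\Pi$ the most. Each decrease is positive, because the added vertex leaves $S(L)$.

**Lemma 7.** *If the step taken from $L$ decreases $\Pi$ by $\theta$, then*

$$\Pi(L)\le4\beta(\{\text{sites }o:A_o\le\theta/16\}).$$

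*Proof.* Let $S=S(L)$ and $H=\{o\in S:A_o>\theta/16\}$. It suffices to show that $\beta(H)<\beta(S)/2$. Suppose otherwise. We will construct an embedding in which some site violates (9).

For $o\in H$ let $S_o=S(L\cup\{o\})$. By the greedy choice,

$$\beta(S\setminus S_o)\le\theta,\qquad\Lambda(S_o,L\cup\{o\})\ge D(L)-\theta.$$

*Choosing the points.* Draw $N=\lceil\beta(H)/(2\theta)\rceil$ points independently from $H$, with probabilities proportional to $\beta$. Discard a draw if it lies in $S\setminus S_{o'}$ for some other draw $o'$. This happens with probability at most $(N-1)\theta/\beta(H)\le1/2$. The survivors are distinct, since $o\notin S_o$. So there is a nonempty $Q\subseteq H$ with

$$\beta(S)\le8\theta|Q|,\qquad o\in S_{o'}\ \text{ for all distinct }o,o'\in Q.$$

*Separating them.* For $B\subseteq Q$ let $S_B=S\cap\bigcap_{o\in B}S_o$. For $o\in Q\setminus B$, inequality (3) gives

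$$\Lambda(S_B\cap S_o,L\cup B\cup\{o\})\ge\Lambda(S_B,L\cup B)+\Lambda(S_o,L\cup\{o\})-D(L).$$

By induction, $\Lambda(S_B,L\cup B)\ge D(L)-\theta|B|$. Since $Q\setminus B\subseteq S_B$, it follows that

$$\operatorname{cap}(Q\setminus B,L\cup B)\le\frac{\beta(S)+\theta|Q|}{C_2}\le\eta:=\frac{9\theta|Q|}{C_2}.$$

*The embedding.* Let $f_B$ attain this capacity. For a uniformly random $B\subseteq Q$ define

$$d(u,v)=\mathbb E|f_B(u)-f_B(v)|,\qquad\bar f=\mathbb Ef_B.$$

Jensen's inequality gives $J(d)\le\eta$ and $J(\bar f)\le\eta$. Distinct points of $Q$ are at distance $1/2$. The function $\bar f$ equals $1/2$ on $Q$ and $0$ on $L$.

By Lemma 2, the functions $g_o=(1-4d(o,\cdot))_+$, for $o\in Q$, have disjoint supports and satisfy $\sum_oJ(g_o)\le P^2\eta$. Their supports lie in $Y=\{\bar f>1/4\}$. This set avoids $L\supseteq T$ and has $\operatorname{cap}(Y,L)\le P^2\eta$. By the definition of $D$ and Lemma 6,

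$$\alpha(Y)\le D(L)+(C_2+K_1)\operatorname{cap}(Y,L)\le(8+18P^2)\theta|Q|.$$

Since $C_1\le C_2$, we obtain

$$\sum_{o\in Q}\big[\alpha(\operatorname{supp}g_o)+C_1J(g_o)\big]\le(8+27P^2)\theta|Q|\le29P^2\theta|Q|.$$

By (9), however, each summand exceeds $MA_o>32P^2\theta$. This is a contradiction. ∎

**Lemma 8.** *The completion takes at most $\lceil y(X)/4\rceil$ steps. It takes none if $y(X)\le1/2$.*

*Proof.* Arrange the sites of $X$ along an interval starting at 0, in nondecreasing order of size, and give site $o$ a segment of length $y_o$. Let $\Gamma$ be the continuous increasing function with $\Gamma(0)=0$ and slope $4A_o$ on the segment of $o$. Write $\Pi(L)=\Gamma(\zeta)$, which is possible because $\Pi(L)\le2\beta(V)$. Then $\zeta\le y(X)$.

By Lemma 7, the slope of $\Gamma$ on $(0,\zeta)$ is at most $\theta/4$. Hence $\Pi(L)-\theta\le\Gamma((\zeta-4)_+)$. Each step therefore lowers $\zeta$ by at least 4 or ends the process.

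Now suppose that $y(X)\le1/2$ and $S=S(T)\ne\emptyset$. Let $o\in S$ have the largest size, and let $f$ attain $\operatorname{cap}(S,T)$. Then $J(f)\le\beta(S)/C_2\le A_o/(2C_2)$. Apply Lemma 4 to $h=(2f-1)_+$. The part of $\operatorname{supp}h$ in $X$ contributes at most $A_o/2$. By Lemma 6, the part in $V_0$ contributes at most $K_1PJ(f)$. So

$$(1-\varepsilon)A_o\le\tfrac12A_o+(K_1P+P^2)J(f)\le\tfrac34A_o,$$

which is false. ∎

**Lemma 9.** *The completed set $L$ satisfies $|L|\le k+\sum_{t\in T}z_t+\frac12$ and $\rho(L)\le2^{56}$.*

*Proof.* There are at most $y(V_0)+\sum_tz_t$ tight anchors. Every other anchor has $U_t\subseteq X$ and $y(U_t)>2$. By Lemma 8, the number of labels other than tight anchors is

- zero if $y(X)\le1/2$;
- at most 1 if $1/2<y(X)<2$;
- at most $\frac34y(X)+1$ if $y(X)\ge2$.

In each case it is at most $y(X)+1/2$. Since $y(V)\le k$, the size bound follows.

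The set $L$ carries $\alpha$ at cost $K_1+C_2\le2C_2$. In particular it is nonempty, because $\alpha\ne0$. Let $f|_L=0$. Lemma 1 and (7) give

$$(1-\varepsilon)\sum_u\nu_u|f(u)|^p\le\frac P2\Big(\mathcal E(f)+\sum_o\alpha_o|f(o)|^p\Big)\le\frac P2(1+2C_2P^4)\,\mathcal E(f).$$

Hence $\sum_u\mu_uR_u^{q-p}|f(u)|^p\le24C_2P^5\mathcal E(f)\le P^{49}\mathcal E(f)$. If $\|\nabla f\|_p\le2^{-49}$, then (5) and (6) yield $\|f\|_q^q\le65$. Thus $\rho(L)\le65\cdot2^{49}\le2^{56}$. ∎

### A.5 Restoring the Budget

Let $j=|L|-k$. If $j\le0$ we are done. Otherwise Lemma 9 gives $\sum_tz_t\ge j-\frac12\ge j/2$. Since $z_t\le1/32$, there are at least $16j$ anchors.

Assume (R4) for the pairs $(I_t,W_t)$, and write $\gamma_t=\gamma(I_t,W_t)$. The sets $I_t$ are disjoint, so (R2) gives $\sum_tz_t\gamma_t\le1$.

Let $T'$ consist of the $8j$ anchors with the smallest $\gamma_t$. Their $z_t$ sum to at most $j/4$, so those of the other anchors sum to at least $j/4$. It follows that

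$$\gamma_t\le4/j\qquad\text{for all }t\in T'.\tag{10}$$

We must avoid closing a group of anchors that depend only on one another.

**Lemma 10.** *There is a stochastic matrix $\pi$ on $T$, with zero diagonal, such that $\|(\kappa_t\pi_{ts})_{t,s}\|\le P^3$.*

*Proof.* Fix $d\in\mathcal D$ and apply Lemma 2 with $r_t=d(t,T\setminus\{t\})/2$. By (4), $\kappa_tr_t^p\le P^2\mathcal E(f_t)$. Thus $\sum_t\kappa_td(t,T\setminus\{t\})^p\le P^3$. So sending each anchor to its nearest other anchor works for this $d$. As in Lemma 3, the minimax theorem gives one $\pi$ for all $d$. ∎

Appendix C computes such a matrix with the weaker bound $8P^3$, and we use only that bound.

For a uniformly random $B\subseteq T'$, the sum $\sum_{t\in B}\sum_{s\in T\setminus B}\pi_{ts}$ has expectation at least $|T'|/4=2j$. The method of conditional expectations finds a $B$ for which it is at least $2j$. Rows that contribute less than $1/8$ contribute at most $j$ in total, and no row contributes more than 1. So at least $j$ rows contribute $1/8$ or more. Let $Z$ consist of $j$ of them. Then

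$$\sum_{t\in Z}\kappa_t|f(t)|^p\le64P^3\mathcal E(f)\qquad\text{whenever }f|_{T\setminus Z}=0.\tag{11}$$

The output is $L\setminus Z$, which has exactly $k$ elements.

To bound its error, let $f\ge0$ vanish on $L\setminus Z$ and have $\|\nabla f\|_p\le2^{-12}$. Nonnegative functions suffice in (1). By (11), $\sum_{t\in Z}P^3\kappa_tf(t)^p\le1$. Put

$$b=\max_{t\in Z}f(t)\,(8\xi_t-7)_+.$$

Then $\mathcal E(b)\le\sum_{t\in Z}P^3\kappa_tf(t)^p\le1$. The function $(f-b)_+$ vanishes on all of $L$ and has gradient norm at most 2. So $\|(f-b)_+\|_q\le2\rho(L)$.

It remains to bound $b$. Let $a_t$ be the largest element of $\mathcal R\cup\{0\}$ that does not exceed $f(t)$. Since $f(t)\le r_{\max}$, we have $f(t)\le\max\{2a_t,r_{\min}\}$. The function $1\wedge(8\xi_t-6)_+$ shows that $\operatorname{cap}(I_t,V\setminus W_t)\le P^3\kappa_t$. By (10),

$$\sum_{t\in Z}\mu(I_t)a_t^q\le\sum_{t\in Z}\big(\gamma_t+P^3\kappa_ta_t^p\big)\le5.$$

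Therefore $\|b\|_q^q\le\sum_{t\in Z}\mu(I_t)f(t)^q\le5\cdot2^q+\frac14$, and $\|b\|_q\le11$. Since $f\le(f-b)_++b$, we conclude that

$$\rho(L\setminus Z)\le2^{12}\big(2\rho(L)+11\big)\le2^{70}.$$

Together with Appendix C, this proves Theorem 1. ∎

## B Proof of Theorem 2

We use the following form of the hardness of vertex cover [8]. For some $\gamma_0>0$, given a cubic graph on $n$ vertices and an integer $k<n$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $k$ or at least $k+\gamma_0n$.

Give the edges unit length. If the graph is disconnected, connect it with fewer than $n$ extra edges of length $n$. Since $\rho$ is nonincreasing, we need only consider sets $L$ of size exactly $k$.

If $L$ is a vertex cover and $f|_L=0$, then $\|\nabla f\|_p^p\ge3\|f\|_p^p$. Hölder's inequality gives

$$\rho(L)\le\rho_0:=3^{-1/p}(n-k)^{1/q-1/p}.$$

In the other case, every $L$ leaves at least $\gamma_0n$ original edges uncovered. For $n\ge1/\gamma_0$, the indicator $f$ of $V\setminus L$ then satisfies

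$$\|\nabla f\|_p^p\le3(n-k)-2\gamma_0n+1\le3(n-k)(1-\gamma_0/3).$$

So $\rho(L)\ge(1-\gamma_0/3)^{-1/p}\rho_0$. Take $c=(1-\gamma_0/3)^{-1}$. ∎

## C Procedure for Selecting the Labels

**Lemma 11.** *Given a rational matrix $m\ge0$, one can compute in polynomial time a rational matrix $\delta\ge0$ such that $\delta\le d^p$ for some $d\in\mathcal D$, and $\sum m_{uv}\delta_{uv}\ge\|m\|/8$. The encoding length of $\delta$ is polynomial in that of the instance, independently of $m$.*

*Proof.* For $\lambda\in\mathbb R_{\ge0}^E$ with $\sum_e\lambda_e\le1$, let $d_\lambda$ be the shortest-path pseudometric with edge lengths $\ell_e\lambda_e^{1/p}$. Each $d_\lambda$ lies in $\mathcal D$, and each member of $\mathcal D$ is dominated by some $d_\lambda$.

The quantity $d_\lambda(u,v)^p$ is a minimum, over paths, of the concave functions $(\sum_e\ell_e\lambda_e^{1/p})^p$. Hence $\sum m_{uv}d_\lambda(u,v)^p$ is concave, monotone and 1-homogeneous in $\lambda$, with maximum $\|m\|$.

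Restricting to $\lambda_e\ge1/(2|E|)$ loses at most a factor 2. On this region the function is Lipschitz and lies within a factor $2|E|$ of its maximum. It can be evaluated to any precision by shortest-path computations. Convex optimization [13, §4.3] therefore maximizes it within a further factor 2.

All nonzero distances are now at least $\min_e\ell_e/(2|E|)$. Rounding their $p$-th powers down to a fixed grid of polynomial bit length loses a last factor 2. ∎

Let $\mathcal P$ be the polytope defined by (R1), (R2), (R4) and the inequalities

$$\sum_{u,o}m_{uo}\delta_{uo}\le1,\qquad\sum_um_{uo}\delta_{uo}\le y_o,$$

where $\delta$ ranges over all grid matrices dominated by some $d^p$ with $d\in\mathcal D$. Every defining inequality has polynomial encoding length. By Lemma 3, $\mathcal P$ is nonempty if $\mathrm{OPT}\le1/4$.

**Algorithm 1 (label selection at one scale).** Run the ellipsoid method on $\mathcal P$. At each query point $(x,y)$:

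1. Check nonnegativity, (R1) and (R2). Return a violated inequality if there is one.
2. Apply Lemma 11 to $m$ and to each $m^o$. Return a violated inequality if one is found. Otherwise (R3′) holds.
3. Compute the anchors, and check (R4) for each pair $(I_t,W_t)$. Return a violated inequality if there is one.
4. Stop the ellipsoid method, carry out A.4 and A.5, and output the resulting set.

If step 4 is never reached, every answer is a valid separating inequality. The ellipsoid method then certifies in polynomial time that $\mathcal P$ is empty [13, §6.4]. So the algorithm produces an output whenever $\mathrm{OPT}\le1/4$. By Appendix A, every output consists of at most $k$ candidates and has $\rho\le2^{70}$.

The matrix $\pi$ in A.5 is found in the same way. Lemma 10 gives feasibility. At each query, Lemma 11 either finds a violated inequality or certifies the bound $8P^3$.

**Removing the normalization.** If $k\ge|V_c|$, return $V_c$. Otherwise

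$$\frac{\min_u\omega_u\cdot\min_e\ell_e}{n}\le\mathrm{OPT}\le n\max_u\omega_u\sum_e\ell_e.$$

Run Algorithm 1 with $\omega$ multiplied by $2^i$, for each of the polynomially many integers $i$ that could place the scaled optimum in $(1/8,1/4]$. Return the output for the largest $i$ that succeeds. For this $i$ we have $2^i\,\mathrm{OPT}>1/8$, so the output satisfies $\rho\le2^{70-i}\le2^{73}\,\mathrm{OPT}$. The rounding in A.1 costs one more absolute constant.

### C.1 Running Time

Capacities and the functions $\xi_t$ are computed by linear programming. The test (8) minimizes $\alpha^{A_t}(B)+C_1\operatorname{cap}(\{t\},V\setminus B)$ over sets $B$ with $t\in B\subseteq V\setminus T$. This function is submodular by (3), and so is $-\Lambda(\cdot,L)$. A rational submodular function with a polynomial-time value oracle can be minimized exactly in polynomial time, and its smallest minimizer can be found as well [13, Ch. 10].

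The anchor scan uses at most $n$ such minimizations, and the completion uses $O(n^2)$. Since $p=O(\log n)$, all numbers have polynomial encoding length. The whole procedure therefore runs in deterministic polynomial time.
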